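# The adaptive-to-model integrated conditional moment test: how fast the number of covariates may diverge

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive-to-model integrated conditional moment test of Tan and Zhu checks a parametric multiple-index regression with $p$ covariates. Its theory, and the least squares theory behind it, reach dimension $n^{1/3}$ up to logarithms. We determine how far each can be extended.

First, for nonlinear regression with $m$ parameters under coordinatewise smoothness conditions, $m^3/n\to0$ suffices for the asymptotically linear representation of the least squares estimator. An analytic, correctly specified, heteroscedastic example shows that this condition cannot be weakened.

Second, the test remains valid for $p=o(n^{1/2})$, under moment and smoothness conditions and provided that the dimension reduction step is consistent at rate $\sqrt{p/n}$.

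Third, this range is exact. In the standard Gaussian linear model with $p\to\infty$ and $p/n\to0$, cumulative slicing creates an explicit drift of order $p/\sqrt n$, and the wild bootstrap test has the correct asymptotic level if and only if $p^2/n\to0$. If $p^2/n\to\infty$, its size tends to one, and any nonrandom critical values that control the size give vanishing power against an alternative at distance $p/n$. If in addition the error variance depends on the index, the size tends to one for every $\sqrt{p/n}$-consistent choice of direction, including the true one.

## 1 Introduction

The integrated conditional moment (ICM) test of Bierens (1982) degenerates when the number of covariates is large. Tan and Zhu (2019b) repaired it for the multiple-index model

$$Y=g(\beta_0^\top X,\vartheta_0)+\varepsilon,\qquad E(\varepsilon\mid X)=0, \tag{1.1}$$

where $g$ is known, $\beta_0\in\mathbb R^{p\times d}$, $\vartheta_0\in\mathbb R^l$, and $d,l$ are fixed. Following the model adaptation idea of Guo, Wang and Zhu (2016), their statistic $AICM_n$ replaces $X$ in the weight function by a few estimated projections. They obtained a linear representation of the least squares estimator, the limit law of $AICM_n$, and the validity of the wild bootstrap, all for $(p\log n)^3/n\to0$. A later version of their paper, published as Tan and Zhu (2022), needs $p^3\log n/n\to0$.

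The exponent $1/3$ improved on the $1/5$ of Tan and Zhu (2019a), and it persists in later work. It appears in the weighted residual tests of Tan, Guo and Zhu (2022) and of Hu, Li and Xia (2026). The former conjecture that it is optimal for their process, citing a fixed-design example of Chen and Lockhart (2001). Much larger dimensions have been treated by different tests that split the sample (Janková et al., 2020; Tan, Tang and Zhu, 2026). We know of no earlier lower bound for $AICM_n$.

This paper shows that the estimator and the test have different limits.

1. For general nonlinear least squares under the conditions of Section 2, only the logarithm can be removed (Theorems 2.1 and 2.2).
2. For the test, under the conditions of Section 4.1, the exponent can be raised to $1/2$ with no logarithmic loss (Theorems 4.1 and 5.1).
3. The exponent $1/2$ cannot be exceeded, even in the Gaussian linear null model of Tan and Zhu's simulations. For $\sqrt n\ll p\ll n$ the bootstrap test loses its level, and exact nonrandom critical values do not restore its power (Theorems 4.3 and 5.2).

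The closest earlier lower bounds concern other statistics. Biases of order $p/\sqrt n$ occur for maximum likelihood (Portnoy, 1988), residual empirical processes (Mammen, 1996), two-step estimators (Cattaneo, Jansson and Ma, 2019) and plug-in Z-estimators (Lin et al., 2024). Our drift has the same cause as the two-step bias: each observation helps to estimate its own weight. Here it is computed for a dimension reduction direction over the whole range $p=o(n)$.

Andresen (2014) constructed a contrast for which $m^3/n$ is critical, using bumps of width $1/n$ that make the expected contrast rough. Our example is a correctly specified regression whose risk has a dimension-free bound on its third derivative. Its mechanism resembles the failure of limited information maximum likelihood with many instruments and heteroscedastic errors (Hausman et al., 2012).

Section 2 treats estimation. Section 3 describes the test and analyses its dimension reduction step. Section 4 gives the asymptotic properties of the statistic, and Section 5 those of the bootstrap. Section 6 contains a discussion, and the Appendix contains the proofs. Throughout, $C$ is a constant free of $n$, and $\|\cdot\|$ is the Euclidean or operator norm.

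## 2 Parametric estimation

Let $g(\theta,x)$, $\theta\in\mathbb R^m$, be a general regression function with gradient $\dot g$ in $\theta$, and put $\psi_\theta(x,y)=\{y-g(\theta,x)\}\dot g(\theta,x)$. The observations are i.i.d., with a law $P$ that may depend on $n$. Write $P_n$ for their empirical measure. We assume the following.

**(A1)** $E\psi_{j,\theta_0}^2\le C$ for all $j$. On the ball $\|\theta-\theta_0\|\le m^{-1/2}$, each $\psi_{j,\theta}$ is twice continuously differentiable. Its first and second partial derivatives there are bounded by a function $F(x,y)$ with $EF^2\le C$.

**(A2)** The eigenvalues of $\Sigma=-P\dot\psi_{\theta_0}$ lie in $[1/C,C]$. On the same ball, the Hessian of each $P\psi_{j,\theta}$ has norm at most $C$.

**(A3)** $\theta_0$ is the unique minimizer of $E\{Y-g(\theta,X)\}^2$.

These are the conditions of Tan and Zhu (2019b), with the neighbourhood made explicit and one requirement deleted: that $v^\top\dot\psi_{\theta_0}v$ be uniformly sub-Gaussian over unit vectors $v$. Their later version also deletes it. The Appendix shows that no correctly specified model satisfying (A2) can meet it when $m\to\infty$.

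A *root* is an estimator that solves $P_n\psi_{\hat\theta}=0$ with probability tending to one. A *local root* also satisfies $\|\hat\theta-\theta_0\|=O_p(\sqrt{m/n})$. As in Tan and Zhu's proofs, we work with local roots.

**Theorem 2.1.** *Suppose that (A1)–(A3) hold and $m^3/n\to0$. Then local roots exist, and each satisfies*

$$\big\|\sqrt n(\hat\theta-\theta_0)-\sqrt n\,\Sigma^{-1}P_n\psi_{\theta_0}\big\|=o_p(1). \tag{2.1}$$

*More precisely, the left side is $O_p(\sqrt{m^3/n})$.*

For the converse, let $S$, $\tilde\varepsilon$ and the coordinates of $Z\in\mathbb R^m$ be independent uniform signs. Let $X=(Z,S)$, write $\mathbf 1$ for the vector of ones, and set

$$g(\theta,X)=\tanh(\theta^\top Z)\{\cos(\mathbf 1^\top\theta)+S\sin(\mathbf 1^\top\theta)\},\qquad \theta_0=0,\qquad Y=\varepsilon=\sqrt{2+S}\,\tilde\varepsilon. \tag{2.2}$$

**Theorem 2.2.** *Model (2.2) satisfies (A1)–(A3), with the bounds valid on all of $\mathbb R^m$, $\Sigma=I$ and $\operatorname{Cov}(\psi_{\theta_0})=2I$. Suppose that $m\to\infty$ and $m^2/n\to0$, and let $u=\mathbf 1/\sqrt m$. Then local roots exist, and each satisfies*

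$$\sqrt n\,u^\top\hat\theta=\sqrt n\,u^\top P_n\psi_{\theta_0}+\sqrt{m^3/n}\,\{1+o_p(1)\}. \tag{2.3}$$

*Consequently, a root satisfying (2.1) exists if and only if $m^3/n\to0$. If $\sqrt{m^3/n}\to\kappa<\infty$, then $\sqrt n\,u^\top\hat\theta\Rightarrow N(\kappa,2)$.*

Thus the error bound in Theorem 2.1 is attained. The conclusion concerns all roots, so it also covers the global minimizer. The partial derivatives of each order in (2.2) are bounded uniformly in $m$, so the example also meets the conditions of the later version of Tan and Zhu's paper.

The trigonometric factor in (2.2) has mean square one for every $\theta$, so the population risk does not depend on it. In the sample, increasing $\mathbf 1^\top\theta$ moves weight to the noisier group $S=1$, where the other $m-1$ directions can absorb more of the residual sum of squares.

## 3 The adaptive-to-model test

### 3.1 The statistic

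Return to (1.1), with $\theta=(\operatorname{vec}\beta,\vartheta)$ and residuals $\hat\eta_j=Y_j-g(\hat\theta,X_j)$. Let $\hat B$ be a $p\times\hat q$ orthonormal matrix of estimated directions, and put $\hat{\mathfrak B}=(\hat\beta,\hat B)$. With $w=\cos+\sin$, define

$$\hat V_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\hat\eta_j\,w(t^\top\hat{\mathfrak B}^\top X_j),\qquad AICM_n=\|\hat V_n\|_\varphi^2=\int\hat V_n(t)^2\varphi(t)\,dt,$$

where $\varphi$ is the standard normal density on $\mathbb R^{d+\hat q}$. This is the statistic recommended by Tan and Zhu:

$$AICM_n=\frac1n\sum_{j,k}\hat\eta_j\hat\eta_k\exp\{-\tfrac12\|\hat{\mathfrak B}^\top(X_j-X_k)\|^2\}.$$

It is unchanged when $\hat B$ is multiplied on the right by an orthogonal matrix.

They obtain $\hat B$ by the cumulative slicing estimation (CSE) of Zhu, Zhu and Feng (2010). Let $\hat S$ be the sample covariance matrix of the covariates, and put

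$$\hat a(y)=\frac1n\sum_j(X_j-\bar X)1(Y_j\le y),\qquad \hat N=\frac1n\sum_k\hat a(Y_k)\hat a(Y_k)^\top,\qquad \hat M=\hat S^{-1/2}\hat N\hat S^{-1/2}.$$

If $\hat\lambda_1\ge\dots\ge\hat\lambda_p$ are the eigenvalues of $\hat M$, then

$$\hat q=\arg\min_{1\le j<p}\frac{\hat\lambda_{j+1}^2+\log n/n}{\hat\lambda_j^2+\log n/n}. \tag{3.1}$$

The leading $\hat q$ eigenvectors are multiplied by $\hat S^{-1/2}$ and orthonormalized to give $\hat B$.

### 3.2 Model adaptation property

Our lower bounds concern the linear null family $g(\beta,x)=\beta^\top x$, fitted by ordinary least squares to the following data.

**(C)** $X\sim N(0,I_p)$, $\|\beta_0\|=1$, $U=\beta_0^\top X$, and

$$Y=U+r_nG(U)+\varepsilon,\qquad \varepsilon=\sigma(U)\tilde\varepsilon,$$

where $\tilde\varepsilon\sim N(0,1)$ is independent of $X$. The fixed functions $\sigma$ and $G$ satisfy $1/C\le\sigma\le C$ and $|G(u)|\le C(1+|u|)$. Moreover $p\to\infty$, $p/n\to0$ and $0\le r_n=o(\sqrt{p/n})$.

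The null hypothesis corresponds to $r_n=0$. Put $X^\perp=X-U\beta_0$, and choose the sign of a single estimated direction so that $\beta_0^\top\hat B\ge0$. We consider representations

$$\hat B-\beta_0=\frac1n\sum_j\chi(U_j,\tilde\varepsilon_j)X_j^\perp+o_p(\sqrt{p/n}) \tag{3.2}$$

in Euclidean norm, where $\chi$ is a fixed square-integrable function. The function

$$\gamma(u)=E\{\varepsilon\,\chi(U,\tilde\varepsilon)\mid U=u\}$$

measures how strongly an observation's error moves its own estimated projection.

**Theorem 3.1.** *Under (C), $P(\hat q=1)\to1$ and the CSE direction satisfies (3.2). If $\sigma\equiv1$, then*

$$\gamma(u)=\sqrt{3/2}\,\exp(-u^2/4).$$

*The same holds if the multiplication by $\hat S^{-1/2}$ is omitted.*

So the dimension reduction step succeeds throughout the range $p=o(n)$. The failures below occur although the dimension is selected correctly and the direction is estimated at rate $\sqrt{p/n}$.

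## 4 Asymptotic properties of the test statistic

### 4.1 Limiting distribution when $p^2/n\to0$

Consider

$$Y=g(\beta_0^\top X,\vartheta_0)+n^{-1/2}G(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0, \tag{4.1}$$

where $G=0$ gives the null hypothesis. In this subsection $\Sigma=E\{\dot g(\theta_0,X)\dot g(\theta_0,X)^\top\}$.

**(B1)** The link $g$ is three times continuously differentiable. For $\|\theta-\theta_0\|\le p^{-1/2}$, its partial derivatives of orders one to three at $(\beta^\top x,\vartheta)$ are bounded by $F(x)\ge1$. The variables $F(X)$, $G(X)$, $\varepsilon$ and $v^\top X$, for $\|v\|=1$, have twelfth moments at most $C$. Also $\|\beta_0\|\le C$ and $\lambda_{\min}(\Sigma)\ge1/C$.

**(B2)** $P(\hat q=d)\to1$. For a nonrandom orthonormal $p\times d$ matrix $B$, $\min_O\|\hat BO-B\|=O_p(\sqrt{p/n})$, where $O$ ranges over orthogonal matrices.

Put $\mathfrak B_0=(\beta_0,B)$ and

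$$a(t)=\Sigma^{-1}E\{\dot g(\theta_0,X)w(t^\top\mathfrak B_0^\top X)\},\qquad h_t(x)=w(t^\top\mathfrak B_0^\top x)-a(t)^\top\dot g(\theta_0,x).$$

**(B3)** $E(\varepsilon^2h_th_{t'})\to K(t,t')$ and $E(Gh_t)\to L(t)$ pointwise, and $K\not\equiv0$.

Condition (B1) asks for more moments than Tan and Zhu do. It allows heteroscedastic errors and, with Gaussian covariates, exponential links. Condition (B2) is the model adaptation property, which Theorem 3.1 verifies under (C). Let $W$ be the centred Gaussian element of $L^2(\varphi)$ with covariance $K$.

**Theorem 4.1.** *Suppose that (4.1) and (B1)–(B3) hold and $p^2/n\to0$. Then local roots exist, and for each of them $AICM_n\Rightarrow\|W+L\|_\varphi^2$.*

### 4.2 The drift in larger dimensions

Under (C), write $t=(t_1,t_2)$ and $s=t_1+t_2$. The function $h_t$ becomes

$$h_s(U)=w(sU)-s\,e^{-s^2/2}U.$$

Define

$$W_n(t)=n^{-1/2}\sum_j\varepsilon_jh_s(U_j),\qquad L(t)=E\{G(U)h_s(U)\},$$

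$$A(s)=\operatorname{Cov}\{\sigma^2(U),w'(sU)\},\qquad \Gamma(s)=\operatorname{Cov}\{\gamma(U),w'(sU)\}.$$

The summands of $W_n$ have a law free of $n$, so $W_n\Rightarrow W$ by the Hilbert space central limit theorem.

**Theorem 4.2.** *Suppose that (C) holds. Let $\hat B$ be any data-dependent unit vector with $\|\hat B-\beta_0\|=O_p(\sqrt{p/n})$. Then there is a random function $\Gamma_n$ of $s$ alone such that, in $L^2(\varphi)$,*

$$\hat V_n(t)=W_n(t)+\sqrt n\,r_nL(t)+\frac p{\sqrt n}\{t_1A(s)+t_2\Gamma_n(s)\}+o_p\Big(1+\sqrt n\,r_n+\frac p{\sqrt n}\Big). \tag{4.2}$$

*If (3.2) holds, $\Gamma_n$ may be replaced by $\Gamma$.*

Under (3.2) the drift is $D(t)=t_1A(s)+t_2\Gamma(s)$. By uniqueness of Fourier transforms, it vanishes exactly when both $\sigma^2(U)$ and $\gamma(U)$ are almost surely constant.

For CSE with $\sigma\equiv1$, the product of $\gamma$ and the standard normal density is the $N(0,2/3)$ density. Hence

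$$D(t)=t_2\big(e^{-s^2/3}-e^{-s^2/2}\big). \tag{4.3}$$

In this case, under the null hypothesis,

$$AICM_n\Rightarrow\|W+\kappa D\|_\varphi^2\quad\text{if }\frac p{\sqrt n}\to\kappa<\infty,\qquad \frac n{p^2}AICM_n\xrightarrow{P}\|D\|_\varphi^2\quad\text{if }\frac p{\sqrt n}\to\infty. \tag{4.4}$$

### 4.3 Power under the alternative hypotheses

Even exact knowledge of the null distribution does not repair the test.

**Theorem 4.3.** *Suppose that (C) holds with $\sigma\equiv1$, that $\hat B$ is obtained by CSE, and that $p^2/n\to\infty$. Let $c_n$ be any nonrandom sequence such that $\limsup P(AICM_n>c_n)<1$ under $Y=U+\tilde\varepsilon$. Then $P(AICM_n>c_n)\to0$ under*

$$Y=U-\frac pn\,U\exp(-U^2/4)+\tilde\varepsilon. \tag{4.5}$$

The distance of (4.5) from the linear models is of order $p/n$, which is much larger than $n^{-1/2}$. The loss is caused by the slicing step. If $\hat B$ is replaced by $\hat\beta/\|\hat\beta\|$, then (3.2) holds with $\chi=\varepsilon$, by (7.6) below, so $D=0$. By (4.2), $nAICM_n/p^2$ then tends to zero under the null and to $\|L\|_\varphi^2>0$ under (4.5).

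## 5 Bootstrap approximation

Let $V_j^*$ be bounded i.i.d. multipliers with a fixed law of mean zero and variance one, independent of the data. Put $Y_j^*=g(\hat\theta,X_j)+V_j^*\hat\eta_j$. Let $\hat\theta^*$ be a local root for the bootstrap sample, with rates taken under the joint law of the data and the multipliers. Tan and Zhu keep $\hat{\mathfrak B}$ fixed and use

$$\hat V_n^*(t)=\frac1{\sqrt n}\sum_j\{Y_j^*-g(\hat\theta^*,X_j)\}\,w(t^\top\hat{\mathfrak B}^\top X_j).$$

For $\alpha\in(0,1)$, the test rejects when $AICM_n$ exceeds the conditional $(1-\alpha)$-quantile of $\|\hat V_n^*\|_\varphi^2$. Let $c_\alpha$ be the $(1-\alpha)$-quantile of $\|W\|_\varphi^2$.

**Theorem 5.1.** *Under the conditions of Theorem 4.1, bootstrap local roots exist. For each of them, the conditional law of $\|\hat V_n^*\|_\varphi^2$ converges weakly, in probability, to that of $\|W\|_\varphi^2$. The rejection probability tends to $P(\|W+L\|_\varphi^2>c_\alpha)$, which equals $\alpha$ under the null hypothesis.*

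**Theorem 5.2.** *Suppose that (C) holds with $r_n=0$.*

*(i) Let $\sigma\equiv1$ and let $\hat B$ be obtained by CSE. If $p/\sqrt n\to\kappa\in[0,\infty]$, the rejection probability tends to*

$$\pi(\kappa)=P(\|W+\kappa D\|_\varphi^2>c_\alpha),\qquad \pi(\infty)=1,$$

*with $D$ given by (4.3). We have $\pi(\kappa)>\alpha$ for every $\kappa>0$, and $\pi(\kappa)=1$ whenever*

$$\kappa^2\ge\frac{2c_\alpha}{\sqrt{3/11}-2\sqrt{3/13}+\sqrt{1/5}}.$$

*In particular, the rejection probability tends to $\alpha$ if and only if $p^2/n\to0$.*

*(ii) Suppose that $\sigma^2(U)$ is not almost surely constant and $p^2/n\to\infty$. Then the rejection probability tends to one for every data-dependent unit vector $\hat B$ with $\|\hat B-\beta_0\|=O_p(\sqrt{p/n})$.*

Part (ii) includes $\hat B=\beta_0$, so a more accurate dimension reduction method cannot extend the range of the test.

The constant in part (i) is small: $\|D\|_\varphi^2\approx0.0094$, while $E\|W\|_\varphi^2\approx0.82$. Tan and Zhu's simulation studies have $p^2/n<0.73$. There the drift raises the mean of the limit law by less than one percent, which agrees with the good sizes they report.

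## 6 Discussions

Under (A1)–(A3), the exact range for the linear representation is $m=o(n^{1/3})$. Under (B1)–(B3), the exact range for the test is $p=o(n^{1/2})$. The test goes further because, in an index model, its second-order terms are weighted sample covariance matrices with bounded norm.

The lower bounds concern the least squares estimator and the statistic $AICM_n$. They do not exclude other procedures. Example (2.2) uses heteroscedasticity, and we have not determined the range for general nonlinear least squares with errors independent of the covariates.

## 7 Appendix

Write $\mathbb G_n=\sqrt n(P_n-P)$. We use four standard facts.

**(F1)** Let $f_u$ be indexed by a subset of the ball of radius 2 in $\mathbb R^k$, with $f_0=0$ and $|f_u-f_{u'}|\le H\|u-u'\|$. Then $E\sup_u|\mathbb G_nf_u|\le C(k\,PH^2)^{1/2}$ (van der Vaart and Wellner, 1996, Theorems 2.7.11 and 2.14.2).

**(F2)** For $k\ge k'$, all singular values of a $k\times k'$ standard Gaussian matrix lie within $\sqrt{k'}+x$ of $\sqrt k$, with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

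**(F3)** If $(a_j,X_j)$ are i.i.d., $X_j\sim N(0,I_p)$, $|a_j|\le T$ and $p\le n$, then

$$E\Big\|\frac1n\sum_ja_jX_jX_j^\top-E(a_1X_1X_1^\top)\Big\|^2\le CT^2p/n.$$

This follows from Bernstein's inequality for $a_j(v^\top X_j)^2$ and a union bound over a $1/4$-net of the sphere.

**(F4)** For i.i.d. $X_j\sim N(0,I_p)$, Chevet's inequality (Gordon, 1985) gives

$$E\sup_{\|v\|=1}\Big\{\sum_j(v^\top X_j)^4\Big\}^{1/4}\le(3n)^{1/4}+\sqrt p.$$

We also use one argument for the existence of local roots. Put $\rho=\sqrt{m/n}$. Suppose that, for every $C_0$,

$$P_n\psi_\theta=\xi-\Sigma(\theta-\theta_0)+o_p(\rho)\quad\text{uniformly on }\|\theta-\theta_0\|\le C_0\rho, \tag{7.1}$$

where $\|\xi\|=O_p(\rho)$ and $\lambda_{\min}(\Sigma)\ge1/C$. For large $C_0$, with probability arbitrarily close to one, $(\theta-\theta_0)^\top P_n\psi_\theta<0$ on the boundary of this ball. The sum of squares then has an interior minimum. Hence the root nearest to $\theta_0$ is a local root.

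**Proof of Theorem 2.1.** For $\|\zeta\|\le C_0\rho$, let $R(\zeta)=\psi_{\theta_0+\zeta}-\psi_{\theta_0}-\dot\psi_{\theta_0}\zeta$. For large $n$, (A1) applies on this ball. The array of second derivatives of $\psi$ has Frobenius norm at most $m^{3/2}F$. So $(a,z)\mapsto a^\top R(C_0\rho z)$ has Lipschitz constant $Cm^{3/2}\rho^2F$ on $\|a\|,\|z\|\le1$. By (F1), $\sup_\zeta\|\mathbb G_nR(\zeta)\|=O_p(m^2\rho^2)$.

Also $E\|\mathbb G_n\dot\psi_{\theta_0}\|_F^2\le Cm^2$, and (A2) gives $\|PR(\zeta)\|\le C\sqrt m\rho^2$. Therefore

$$\sup_\zeta\sqrt n\,\|P_n\psi_{\theta_0+\zeta}-P_n\psi_{\theta_0}+\Sigma\zeta\|=O_p(m^2\rho^2+m\rho+\sqrt{nm}\,\rho^2)=O_p(\sqrt{m^3/n}).$$

Since $P\psi_{\theta_0}=0$, we have $\|P_n\psi_{\theta_0}\|=O_p(\rho)$, and (7.1) holds. Substituting a local root into the display finishes the proof. ∎

**The sub-Gaussian requirement.** Under correct specification, $E(v^\top\dot\psi_{\theta_0}v\mid X)=-(v^\top\dot g)^2$. The requirement, (A2) and Jensen's inequality would give $E(v^\top\dot g)^{2m}\le(C\sqrt m)^m$ for every unit $v$. For $v$ uniform on the sphere,

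$$E_v(v^\top x)^{2m}=\frac{(2m-1)!!\,\|x\|^{2m}}{m(m+2)\cdots(3m-2)}\ge\Big(\frac{\|x\|^2}{3e}\Big)^m.$$

As $E\|\dot g\|^{2m}\ge(\operatorname{tr}\Sigma)^m\ge(m/C)^m$, the dimension $m$ must be bounded. ∎

**Proof of Theorem 2.2.** The response is bounded, and so are the partial derivatives of $g$ of each order. This gives (A1). The risk equals $2+E\tanh^2(\theta^\top Z)$, which gives (A3) and $\Sigma=I$. The Hessian of $P\psi_{j,\theta}$ is

$$-\tfrac12E\{(\tanh^2)'''(\theta^\top Z)\,Z^{(j)}ZZ^\top\},$$

where $Z^{(j)}$ is the $j$th coordinate. Its norm is bounded because $|Z^{(j)}|=1$ and $EZZ^\top=I$. Finally, $\psi_{\theta_0}=\varepsilon Z$.

Put $\mu=\sqrt m\rho=m/\sqrt n\to0$ and

$$\xi=P_n(\varepsilon Z),\quad \xi'=P_n(\varepsilon SZ),\quad Q=P_n(ZZ^\top),\quad Q'=P_n(SZZ^\top).$$

Second moments, with the Frobenius norm for matrices, give

$$\|\xi\|+\|\xi'\|+\|(Q-I)u\|+\|Q'u\|=O_p(\rho),$$

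$$\|Q-I\|+\|Q'\|=O_p(\mu),\qquad |u^\top\xi|+|u^\top\xi'|=O_p(n^{-1/2}).$$

All bounds below are uniform on $\|\theta\|\le C_0\rho$. There $\omega=\mathbf 1^\top\theta$ and $z_i=\theta^\top Z_i$ are at most $C_0\mu$ in absolute value.

Let $q=\cos\omega+S\sin\omega$. Then $q^2=1+S\sin2\omega$ and $q\,\partial_\omega q=S\cos2\omega$. Using $\tanh z=z+O(|z|^3)$ and $\tanh'z=1+O(z^2)$, we obtain $P_n\psi_\theta=H+b\mathbf 1$, where

$$H=\xi\cos\omega+\xi'\sin\omega-(Q+Q'\sin2\omega)\theta+\frac1n\sum_iO(z_i^2)Z_i,$$

$$b=\theta^\top(\xi'\cos\omega-\xi\sin\omega)-\theta^\top Q'\theta\cos2\omega+\frac1n\sum_iO(|z_i|^3).$$

The last term of $H$ has norm at most $C\|Q\|^{1/2}(n^{-1}\sum z_i^4)^{1/2}=O_p(\mu\rho)$. Hence

$$H=\xi-\theta+O_p(\mu\rho),\qquad b=\theta^\top\xi'+O_p(\mu\rho^2).$$

In particular $\|b\mathbf 1\|=O_p(\mu\rho)$. Thus (7.1) holds, and every local root satisfies $\hat\theta=\xi+O_p(\mu\rho)$.

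Since $E(S\varepsilon^2)=1$, the variable $\xi^\top\xi'$ has mean $m/n$ and variance $O(m^2/n^3+m/n^2)$. So $b=\rho^2\{1+o_p(1)\}$ at a local root.

It remains to bound $u^\top H$ more precisely. The matrix $P_n(|u^\top Z|ZZ^\top)$ has a mean of norm at most $\sqrt3$, and lies within $O_p(\mu)$ of that mean. Thus the last term of $H$ contributes $O_p(\rho^2)$ to $u^\top H$. By the moment bounds above and $\mu n^{-1/2}=\rho^2$, we get $u^\top H=u^\top(\xi-\theta)+O_p(\rho^2)$. The equation $u^\top H+\sqrt m\,b=0$ becomes

$$u^\top(\hat\theta-\xi)=\sqrt m\,\rho^2\{1+o_p(1)\},$$

which is (2.3). Any root satisfying (2.1) is a local root, so the necessity of $m^3/n\to0$ follows. Sufficiency is Theorem 2.1. Lyapunov's theorem gives $\sqrt n\,u^\top\xi\Rightarrow N(0,2)$. ∎

From now on, $\rho=\sqrt{p/n}$.

**Proof of Theorem 3.1.** Let $Y^0=U+\varepsilon$. It has a bounded positive density $f$, with distribution function $F$. Define

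$$a(y)=E\{U1(Y^0\le y)\},\qquad \lambda=\int a^2\,dF,\qquad \ell(z)=\int a(y)\{1(z\le y)-F(y)\}\,dF(y).$$

Here $\lambda>0$, since otherwise $E(U\mid Y^0)=0$, contradicting $E(UY^0)=1$.

Let $F_n$ be the empirical distribution function of the $Y_j$. Write $\hat a(y)=a_n(y)\beta_0+b(y)$ with $b(y)\perp\beta_0$, and define $\lambda_n,\ell_n$ from $a_n,F_n$ by the same formulas. Then

$$\hat N=\lambda_n\beta_0\beta_0^\top+\beta_0v^\top+v\beta_0^\top+N^\perp,\qquad v=\frac1n\sum_j\ell_n(Y_j)X_j^\perp,\qquad N^\perp=\int bb^\top dF_n.$$

*Step 1: the vector $v$.* The sample means of $1(Y\le y)$ and $U1(Y\le y)$ are uniformly within $O_p(n^{-1/2})$ of their expectations, as these are VC classes with square-integrable envelopes. Since $Y-Y^0\to0$ in probability and $f$ is bounded, it follows that $F_n\to F$ and $a_n\to a$ uniformly in probability.

The function $a$ has bounded variation, so integration by parts gives $\lambda_n\to\lambda$ and $\sup|\ell_n-\ell|\to0$ in probability. Also $\ell$ is Lipschitz. The $X_j^\perp$ are independent of all $(U_j,\tilde\varepsilon_j)$, so a conditional second moment gives

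$$v=\frac1n\sum_j\ell(Y_j^0)X_j^\perp+o_p(\rho),\qquad \|v\|=O_p(\rho). \tag{7.2}$$

*Step 2: the eigenvalues.* The vectors $nb(Y_{(i)})$, $i<n$, form a discrete Gaussian bridge in $\beta_0^\perp$ with covariance $\min(i,i')-ii'/n$. This matrix is the inverse of the tridiagonal matrix with entries $(-1,2,-1)$. Diagonalizing it gives

$$N^\perp=\frac1n\sum_{k=1}^{n-1}\nu_kZ_kZ_k^\top,\qquad \nu_k=\Big\{2n\sin\frac{\pi k}{2n}\Big\}^{-2}\in\Big[\frac1{\pi^2k^2},\frac1{4k^2}\Big],$$

with $Z_k$ i.i.d. standard normal in $\beta_0^\perp$.

By (F2) and a union bound, two events have probability tending to one. First, $\|\sum_{k\le i}Z_kZ_k^\top\|\le C(p+i)$ for all $i$. Second, the matrix with columns $Z_k$, $k\le p/4$, has smallest singular value at least $\sqrt p/4$.

Deleting the first $j-1$ terms of $N^\perp$ and summing over dyadic blocks gives $\lambda_j(N^\perp)\le Cp/(nj^2)$ for $j<p$. Keeping only the first $j$ terms gives $\lambda_j(N^\perp)\ge p/(Cnj^2)$ for $j\le p/4$. Since $\|\hat S-I\|=O_p(\rho)$, interlacing yields, with probability tending to one,

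$$\hat\lambda_j\le\frac{Cp}{nj^2}\quad(2\le j\le p),\qquad \hat\lambda_j\ge\frac p{Cnj^2}\quad(2\le j\le p/4).$$

Moreover $\|\hat M-\lambda_n\beta_0\beta_0^\top\|=O_p(\rho)$, so $\hat\lambda_1\to\lambda$.

The ratio in (3.1) therefore tends to zero at $j=1$. It is bounded away from zero for $2\le j\le p/4-1$. For larger $j$ it is at least $1/2$, because $\hat\lambda_j^2\le\log n/n$. Hence $P(\hat q=1)\to1$.

*Step 3: the direction.* The spectral gap gives $\delta=\hat B-\beta_0=O_p(\rho)$. Also $\beta_0^\top\delta=-\|\delta\|^2/2$. Projecting the equation $\hat N\hat B=\hat\lambda_1\hat S\hat B$ onto $\beta_0^\perp$ gives

$$v=\hat\lambda_1\Big(\delta+\frac1n\sum_jU_jX_j^\perp\Big)+o_p(\rho).$$

With (7.2), this proves (3.2) with $\chi=\ell(Y^0)/\lambda-U$. The untransformed eigenvector is proportional to $\hat S^{1/2}\hat B$. Using it adds $U/2$ to $\chi$, which leaves $\gamma$ unchanged.

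If $\sigma\equiv1$, then $f$ is the $N(0,2)$ density, and Gaussian integration by parts gives $a=-f$. Thus $\ell'=f^2$ and $\lambda=\int f^3=1/(4\pi\sqrt3)$, so $\ell'(z)/\lambda=\sqrt3\,e^{-z^2/2}$. A second integration by parts gives

$$\gamma(u)=E\ell'(u+\tilde\varepsilon)/\lambda=\sqrt{3/2}\,e^{-u^2/4}.\qquad ∎$$

**Proof of Theorems 4.1 and 5.1.** Rotate $\hat B$ so that $\|\hat B-B\|=O_p(\rho)$. Let $V_j=1$ for the original sample and $V_j=V_j^*$ for the bootstrap, and put

$$\eta_j(\theta,\theta')=V_j\{Y_j-g(\theta,X_j)\}+g(\theta,X_j)-g(\theta',X_j).$$

The residuals in the two cases are $\eta_j(\hat\theta,\hat\theta)$ and $\eta_j(\hat\theta,\hat\theta^*)$. Write $e_j=\varepsilon_j+n^{-1/2}G(X_j)$ and $\tilde X=(1,X^\top)^\top$.

For an increment $\Delta$ of any of $\theta,\theta',\mathfrak B$, let $\Delta[x]$ list the resulting increments of $\beta^\top x$, $\vartheta$ and $\mathfrak B^\top x$. These are a fixed number of linear forms in $\tilde x$.

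If $H$ is a weight with $E|H|^3\le C$, then (B1) gives $\|E(H\tilde X\tilde X^\top)\|\le C$ and $E(H^2\|\tilde X\|^4)\le Cp^2$. Bounding the centred matrix in Frobenius norm,

$$E\Big\|\frac1n\sum_jH_j\tilde X_j\tilde X_j^\top\Big\|^2\le C(1+p^2/n)\le C. \tag{7.3}$$

Put

$$J_j=F(X_j)^2\{1+|\varepsilon_j|+|G(X_j)|+\|\tilde X_j\|/\sqrt p\}.$$

Then $EJ_j^4\le C$. So (7.3) applies to the product of $J_j$ and any variable with a bounded twelfth moment. For $\theta,\theta'$ within $p^{-1/2}$ of $\theta_0$, we have $|\eta_j|\le CJ_j/F(X_j)$. Note also that $\rho=o(p^{-1/2})$.

*Step 1: local roots.* The score $n^{-1}\sum_j\eta_j(\theta,\theta')\dot g(\theta',X_j)$ is $O_p(\rho)$ at $(\theta_0,\theta_0)$. By the Frobenius bound, its Jacobian there is

$$\big((1-EV_1)\Sigma,\,-\Sigma\big)+O_p(p/\sqrt n).$$

Its second derivative along $\Delta$ has norm at most $Cn^{-1}\sum_jJ_j\|\tilde X_j\|\,\|\Delta[X_j]\|^2$. For $\|\Delta\|=O(\rho)$, this is $O_p(\sqrt p\rho^2)=o_p(\rho)$ by (7.3). So (7.1) holds in the variable $\theta'$, first for $V_j=1$, and then for the bootstrap with $\theta=\hat\theta$.

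*Step 2: expansion.* We use Neyman orthogonalization. For $\tau=(\theta,\theta',\mathfrak B)$, define

$$\Psi_j(t,\tau)=\eta_j(\theta,\theta')\{w(t^\top\mathfrak B^\top X_j)-a(t)^\top\dot g(\theta',X_j)\}.$$

By the normal equations, $n^{-1/2}\sum_j\Psi_j$ evaluated at the estimates equals $\hat V_n(t)$ or $\hat V_n^*(t)$. Since $a(t)^\top\Sigma a(t)\le2$, we have $\|a(t)\|\le C$.

At $\tau_0=(\theta_0,\theta_0,\mathfrak B_0)$, the three blocks of the gradient of $\Psi_j$ are

$$(1-V_j)\dot g\,h_t,\qquad -\dot g\,h_t-V_je_j\ddot g\,a(t),\qquad V_je_j\,w'(t^\top\mathfrak B_0^\top X_j)X_jt^\top.$$

Now $E(\dot gh_t)=0$ and $E(\varepsilon\mid X)=0$. Hence the mean gradient has norm at most $Cn^{-1/2}(1+\|t\|)$, and

$$E\Big\|n^{-1/2}\sum_j\nabla\Psi_j(t,\tau_0)\Big\|^2\le Cp(1+\|t\|)^2. \tag{7.4}$$

By the product rule, the second derivative of $\Psi_j$ along $\Delta$ is bounded, throughout the neighbourhood, by

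$$C(1+\|t\|)^2J_j\{1+\|a(t)[X_j]\|\}\,\|\Delta[X_j]\|^2.$$

Apply Taylor's theorem, (7.3) and (7.4), and integrate in $t$. The process equals

$$n^{-1/2}\sum_jV_je_jh_t(X_j)+O_p(\sqrt p\,\rho+\sqrt n\,\rho^2) \tag{7.5}$$

in $L^2(\varphi)$. The remainder is $O_p(p/\sqrt n)=o_p(1)$.

*Step 3: weak convergence.* The part of (7.5) involving $G$ converges to $(EV_1)L$, by a variance bound and dominated convergence. By (B1),

$$E(\varepsilon h_t)^4\le C,\qquad E\{\varepsilon(h_t-h_{t'})\}^2\le C\|t-t'\|^2.$$

So the remaining part can be approximated in mean square, uniformly in $n$, by step functions built from its values at finitely many points.

Lyapunov's theorem and (B3) now show that the original process and two independently drawn bootstrap processes converge jointly to $(W+L,W',W'')$, where $W,W',W''$ are independent copies. Hence the conditional distribution function of $\|\hat V_n^*\|_\varphi^2$, at each point, has the required limiting mean and vanishing variance.

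Finally, $\|W\|_\varphi^2$ is a nonzero weighted sum of independent $\chi_1^2$ variables. Its distribution function is continuous and strictly increasing on $[0,\infty)$. The bootstrap quantile therefore converges to $c_\alpha$ in probability. ∎

**Proof of Theorem 4.2.** The moment bounds below are uniform in $s$, and are multiplied only by polynomials in $\|t\|$. They pass to $L^2(\varphi)$ by Fubini's theorem and Markov's inequality.

Put $\zeta=\hat\beta-\beta_0$, $\delta=\hat B-\beta_0$ and $Q=n^{-1}\sum X_jX_j^\top$. Since $\|Q-I\|=O_p(\rho)$ and $r_n+n^{-1/2}=o(\rho)$,

$$\zeta=\xi+o_p(\rho),\qquad \xi=\frac1n\sum_j\varepsilon_jX_j^\perp. \tag{7.6}$$

Define $\Delta_t=t_1\zeta+t_2\delta$, $z_j=\Delta_t^\top X_j$, $k_s(u)=w'(su)-e^{-s^2/2}$, and

$$R_j=w(sU_j+z_j)-w(sU_j)-w'(sU_j)z_j.$$

We have $Ek_s(U)=0$ and $E\{h_s(U)X\}=0$. The residuals $\hat\eta_j=\varepsilon_j+r_nG(U_j)-\zeta^\top X_j$ are orthogonal to all linear functions of $X_j$. Hence, exactly,

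$$\hat V_n(t)=n^{-1/2}\sum_j\hat\eta_j\{h_s(U_j)+k_s(U_j)z_j+R_j\}.$$

*Step 1: the terms with $h_s$.* The contribution of $\varepsilon_j+r_nG(U_j)$ is $W_n+\sqrt n\,r_n\{L+o_p(1)\}$. The rest is $-\zeta^\top H_s$, where $H_s=n^{-1/2}\sum h_s(U_j)X_j$ and $E\|H_s\|^2\le Cp$.

Given the covariates, $\xi^\top H_s$ has mean zero and variance at most $C\|Q\|\|H_s\|^2/n$, so it is $O_p(\rho)$. By (7.6), $(\zeta-\xi)^\top H_s=o_p(p/\sqrt n)$.

*Step 2: the terms with $k_s$.* By the Cauchy–Schwarz inequality, $r_nG$ contributes $O_p(\sqrt n\,r_n\rho)$. The contribution of $-\zeta^\top X_j$ is

$$-\sqrt n\,\zeta^\top\Big\{\frac1n\sum_jk_s(U_j)X_jX_j^\top\Big\}\Delta_t.$$

The matrix has mean $E\{k_s(U)U^2\}\beta_0\beta_0^\top$, and $\beta_0^\top\zeta=o_p(\rho)$. By (F3), this contribution is $o_p(\sqrt n\rho^2)=o_p(p/\sqrt n)$.

The contribution of $\varepsilon_j$ is $\Delta_t^\top N_s$, where $N_s=n^{-1/2}\sum\varepsilon_jk_s(U_j)X_j$ and $E\|N_s\|^2\le Cp$. Let $\chi_j=\chi(U_j,\tilde\varepsilon_j)$ for any square-integrable $\chi$, and condition on all $(U_j,\tilde\varepsilon_j)$. The inner product of $n^{-1/2}\sum\chi_jX_j^\perp$ and $N_s$ is then a sum of $p-1$ independent products of jointly Gaussian variables. Each product has mean $n^{-1}\sum\chi_j\varepsilon_jk_s(U_j)$ and variance at most $C(n^{-1}\sum\chi_j^2)(n^{-1}\sum\varepsilon_j^2)$. By the law of large numbers,

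$$\Big(\frac1n\sum_j\chi_jX_j^\perp\Big)^\top N_s=\frac p{\sqrt n}\big[E\{\chi\varepsilon k_s(U)\}+o_p(1)\big]. \tag{7.7}$$

Adding a vector of norm $o_p(\rho)$ to the first factor does not alter (7.7). Taking $\chi=\varepsilon$ gives $\zeta^\top N_s=(p/\sqrt n)\{A(s)+o_p(1)\}$. Define $\Gamma_n(s)=\sqrt n\,\delta^\top N_s/p$. Under (3.2), equation (7.7) gives $\Gamma_n=\Gamma+o_p(1)$.

*Step 3: the remainder.* We show that $\sum\hat\eta_jR_j=o_p(p)$. Put $\Lambda=1+\log(n/p)$. There are at most $e^{4p\Lambda}$ index sets of size $4p$. Apply (F2), with $x^2=10p\Lambda$, to the corresponding submatrices with rows $(X_j^\top,\tilde\varepsilon_j)$. For $T=C\sqrt\Lambda$, with probability tending to one,

$$\sum_{j\in\mathcal J}\{(v^\top X_j)^2+\tilde\varepsilon_j^2\}\le pT^2\quad\text{for all }|\mathcal J|\le4p\text{ and }\|v\|=1. \tag{7.8}$$

Now let $\mathcal J$ consist of the indices at which one of

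$$|\tilde\varepsilon_j|,\qquad |U_j|,\qquad |\zeta^\top X_j|/\|\zeta\|,\qquad |\delta^\top X_j|/\|\delta\|$$

exceeds $T$, with $0/0=0$. By (7.8), each of the four does so fewer than $p$ times, so $|\mathcal J|\le4p$. Put $d_t=|t_1|\|\zeta\|+|t_2|\|\delta\|=O_p(\rho)\|t\|$.

On $\mathcal J$, use $|R_j|\le C|z_j|$, the Cauchy–Schwarz inequality and (7.8). This gives $\sum_{\mathcal J}|\hat\eta_jR_j|=O_p(pT^2d_t)$.

Outside $\mathcal J$ we have $|z_j|\le Td_t$. With $a_j=\varepsilon_j1(|\tilde\varepsilon_j|\le T)w''(sU_j)$, Taylor's theorem gives

$$|\hat\eta_jR_j-\tfrac12a_jz_j^2|\le CT^4d_t^2(d_t+r_n+\|\zeta\|).$$

By symmetry of $\tilde\varepsilon$, $E(a_jX_jX_j^\top)=0$. So (F3) gives $\sum_{j=1}^na_jz_j^2=O_p(nT\rho d_t^2)$, while (7.8) gives $\sum_{\mathcal J}|a_j|z_j^2\le CpT^3d_t^2$.

Altogether, $\sum\hat\eta_jR_j=O_p(p\rho\Lambda^2)$ in $L^2(\varphi)$. Since $p/n\to0$, we have $\rho\Lambda^2\to0$. ∎

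For the last two proofs, write $t_1=s/2+v$ and $t_2=s/2-v$. Under $\varphi$, the variables $s\sim N(0,2)$ and $v\sim N(0,1/2)$ are independent. The drift (4.3) splits as

$$D=D_0+D_1,\qquad D_0=\tfrac s2\Gamma(s),\qquad D_1=-v\Gamma(s),$$

and $D_1$ is orthogonal to every function of $s$. Since $Ee^{-cs^2}=(1+4c)^{-1/2}$,

$$\|D_1\|_\varphi^2=\tfrac12\big(\sqrt{3/11}-2\sqrt{3/13}+\sqrt{1/5}\big)>0. \tag{7.9}$$

**Proof of Theorem 4.3.** By (4.4), the condition on the size forces $\liminf nc_n/p^2\ge\|D\|_\varphi^2$. Model (4.5) satisfies (C) with $r_n=p/n$ and $G(u)=-ue^{-u^2/4}$. Gaussian integration gives

$$L(t)=-(2/3)^{3/2}s\,\Gamma(s)=-cD_0,\qquad c=2(2/3)^{3/2}\in(0,2).$$

By Theorems 3.1 and 4.2, under (4.5),

$$\frac n{p^2}AICM_n\xrightarrow{P}\|D+L\|_\varphi^2=(1-c)^2\|D_0\|_\varphi^2+\|D_1\|_\varphi^2<\|D\|_\varphi^2.$$

The rejection probability therefore tends to zero. ∎

**Proof of Theorem 5.2.** We first show that the bootstrap has no drift of order $p/\sqrt n$. Let $\hat B$ be any vector allowed in Theorem 4.2, and keep the notation of its proof.

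Let $\Pi$ be the hat matrix, $\hat w_j=w(sU_j+z_j)$ and $\tilde w=(I-\Pi)\hat w$. Then $\hat V_n^*=n^{-1/2}\sum V_j^*\hat\eta_j\tilde w_j$. Put $h_j=h_s(U_j)$ and $W_n^*=n^{-1/2}\sum V_j^*\varepsilon_jh_j$. Write $|x|_k=(n^{-1}\sum|x_j|^k)^{1/k}$, and let $E^*$ denote expectation given the data. Then

$$\{E^*(\hat V_n^*-W_n^*)^2\}^{1/2}=|\hat\eta\tilde w-\varepsilon h|_2\le|\hat\eta-\varepsilon|_4|h|_4+|\hat\eta|_4|\tilde w-h|_4. \tag{7.10}$$

Let $b_j=\hat w_j-w(sU_j)$, so that $|b_j|\le\sqrt2|z_j|$. We have

$$\tilde w_j-h_j=b_j-X_j^\top Q^{-1}\frac1n\sum_iX_i(h_i+b_i).$$

The vector multiplying $X_j^\top$ has norm $O_p(\rho)$ in $L^2(\varphi)$, because $E\|H_s\|^2\le Cp$ and $\|\Delta_t\|=O_p(\rho)\|t\|$.

Put $\tau_n=1+(p^2/n)^{1/4}$. By (F4), both $|\hat\eta-\varepsilon|_4$ and $|\tilde w-h|_4$ are $O_p(\rho\tau_n)$. So (7.10) is $O_p(\rho\tau_n^2)$ in $L^2(\varphi)$, and

$$\hat V_n^*=W_n^*+o_p(1+p/\sqrt n).$$

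As in Step 3 of the proof of Theorem 4.1, $\|W_n^*\|_\varphi^2$ converges conditionally to $\|W\|_\varphi^2$. Hence the bootstrap critical value tends to $c_\alpha$ in probability if $p=O(\sqrt n)$. It is $o_p(p^2/n)$ if $p^2/n\to\infty$.

*(i)* Combining this with (4.4) gives the limit $\pi(\kappa)$. Since $W$ is a function of $s$ alone,

$$\|W+\kappa D\|_\varphi^2=\|W+\kappa D_0\|_\varphi^2+\kappa^2\|D_1\|_\varphi^2.$$

By Anderson's (1955) inequality, translating a centred Gaussian element cannot increase the probability of a centred ball. Thus

$$\pi(\kappa)\ge P\big(\|W\|_\varphi^2>c_\alpha-\kappa^2\|D_1\|_\varphi^2\big).$$

The right side exceeds $\alpha$ for $\kappa>0$. It equals one when $\kappa^2\|D_1\|_\varphi^2\ge c_\alpha$, which is the stated condition by (7.9). If $p^2/n\not\to0$, pass to a subsequence on which $p/\sqrt n$ has a limit in $(0,\infty]$.

*(ii)* Whatever the function $\Gamma_n$, integration over $v$ gives

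$$E_v(t_1A+t_2\Gamma_n)^2=\frac{s^2}4(A+\Gamma_n)^2+\frac12(A-\Gamma_n)^2\ge\frac{2s^2}{s^2+2}A(s)^2.$$

The function $A$ is continuous. It is not identically zero, by uniqueness of Fourier transforms. So the right side has a positive integral $c$. By (4.2), $nAICM_n/p^2\ge c-o_p(1)$, while the critical value is $o_p(p^2/n)$. ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Andresen, A. (2014). A note on critical dimensions in profile semiparametric estimation. arXiv:1410.4709.

Bierens, H. J. (1982). Consistent model specification tests. *J. Econometrics* 20, 105–134.

Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. *Rev. Econ. Stud.* 86, 1095–1122.

Chen, G. and Lockhart, R. A. (2001). Weak convergence of the empirical process of residuals in linear models with many parameters. *Ann. Statist.* 29, 748–762.

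Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 265–289.

Guo, X., Wang, T. and Zhu, L. (2016). Model checking for parametric single-index models: a dimension reduction model-adaptive approach. *J. R. Stat. Soc. B* 78, 1013–1035.

Hausman, J. A., Newey, W. K., Woutersen, T., Chao, J. C. and Swanson, N. R. (2012). Instrumental variable estimation with heteroskedasticity and many instruments. *Quant. Econ.* 3, 211–255.

Hu, Y., Li, H. and Xia, X. (2026). Model checking for regressions based on weighted residual processes with diverging number of predictors. arXiv:2604.14649.

Janková, J., Shah, R. D., Bühlmann, P. and Samworth, R. J. (2020). Goodness-of-fit testing in high dimensional generalized linear models. *J. R. Stat. Soc. B* 82, 773–795.

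Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. *Ann. Statist.* 24, 307–335.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16, 356–366.

Tan, F., Guo, X. and Zhu, L. (2022). Weighted residual empirical processes, martingale transformations and model checking for regressions. arXiv:2201.12537.

Tan, F., Tang, S. and Zhu, L. (2026). Asymptotic distribution-free tests for ultra-high dimensional parametric regressions via projected empirical processes and $p$-value combination. arXiv:2601.00541.

Tan, F. and Zhu, L. (2019a). Adaptive-to-model checking for regressions with diverging number of predictors. *Ann. Statist.* 47, 1960–1994.

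Tan, F. and Zhu, L. (2019b). Integrated conditional moment test and beyond: when the number of covariates is divergent. arXiv:1905.08011, version of May 2019.

Tan, F. and Zhu, L. (2022). Integrated conditional moment test and beyond: when the number of covariates is divergent. *Biometrika* 109, 103–122.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhu, L.-P., Zhu, L.-X. and Feng, Z.-H. (2010). Dimension reduction in regressions through cumulative slicing estimation. *J. Amer. Statist. Assoc.* 105, 1455–1466.
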